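\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage{microtype}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\bA}{\mathsf A}
\newcommand{\bP}{\mathsf P}
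\newcommand{\tO}{\widetilde O}

\title{An Exponential Lower Bound for Randomized Single Flipping in
Absolute Value Equations and for the Random-Edge Simplex Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized single-flip rule for the absolute value equation
$Ax-|x|=b$ reverses one uniformly chosen mismatched sign in each step.
Chen and Xia proved that it takes $\mathcal O(n^2)$ expected flips if
$\rho(|A^{-1}|)<1/2$, and that every flip increases a potential if the
instance has positive polarity. We show that positive polarity alone gives
no subexponential bound. For every large $n$, we construct a rational,
interval regular instance with positive polarity on which the rule makes at
least $2^{cn}$ flips from natural initialization, with probability at
least $1-2^{-cn}$. Here $c>0$ is an absolute constant. On these instances
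the rule coincides with the Random-Edge simplex rule. Hence Random-Edge can
take $2^{\Omega(n)}$ pivots on a nondegenerate linear program with $n$
variables and $2n$ inequalities whose feasible region is a combinatorial
cube. This improves the $2^{\Omega(n^{1/4})}$ bound of Friedmann, Hansen
and Zwick, and it is optimal up to the constant in the exponent. The bound
is in terms of the dimension; the data have exponential encoding length.
The construction stores a counter in a sparse error-correcting code and
protects it by an oscillation generated on a Klee--Minty cube.
\end{abstract}
\noindent\textbf{Keywords:} absolute value equation; randomized single
flip; Random-Edge; simplex method; Klee--Minty cube; exponential lower bound.

\section{Introduction}\label{sec:intro}
Let $A\in\R^{n\times n}$ be nonsingular and let $b\in\R^n$. The absolute
value equation (AVE)
\begin{equation}\label{eq:ave}
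 Ax-|x|=b
\end{equation}
is a form of the linear complementarity problem \cite{MM}. We mostly
write it as
\[
 x-C|x|=d,\qquad C=A^{-1},\quad d=A^{-1}b.
\]
A guess $z\in\{-1,1\}^n$ for the signs of the solution turns
\eqref{eq:ave} into a linear system with solution $x(z)$. Single-flip
methods, which go back to Rohn \cite{Rohn}, repeatedly reverse one sign
with $z_ix_i(z)<0$.

Chen and Xia \cite{CX} analyze these methods in two ways. Under a
condition called positive polarity, every flip increases the potential
$z^Tx(z)$, so no signature is visited twice. Under $\rho(|A^{-1}|)<1/2$,
sign certificates of Radons and Rump \cite{RR} show that a uniformly random
choice needs at most $n(n+1)/2$ expected flips, although Rohn's least-index
choice can need exponentially many. This raises the question of what
randomization achieves when the potential is available but the
certificates are not.

That question is a case of an old one about the simplex method. Under
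positive polarity, the signatures are the vertices of a polytope, the
potential is a linear objective, and the randomized rule is Random-Edge,
which follows a uniformly chosen improving edge. On the Klee--Minty cube
\cite{KM}, Random-Edge takes only $\Theta(n^2)$ expected steps
\cite{GHZ,BP}. Friedmann, Hansen and Zwick \cite{FHZ} used Markov decision
processes to obtain linear programs on which it takes
$2^{\Omega(n^{1/4})}$ expected steps. This is the strongest published bound
for linear programs that we know.

Larger bounds have been published for models that need not come from a
linear program. For acyclic unique sink orientations of cubes, Matou\v{s}ek
and Szab\'o \cite{MS} proved $2^{\Omega(n^{1/3})}$, and Hansen and Zwick
\cite{HZ} proved $2^{\Omega(\sqrt{n\log n})}$. Morris \cite{Morris} found
P-matrix complementarity problems that require $((n-1)/2)!$ expected steps.
His walk revisits vertices, which a potential rules out.

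This paper makes three contributions.
\begin{itemize}
\item We construct interval regular AVEs with positive polarity on which
the randomized single-flip rule makes $2^{\Omega(n)}$ flips from natural
initialization, except with probability $2^{-\Omega(n)}$
(Theorem~\ref{thm:main}). The data are rational, with exponential encoding
length.

\item We deduce the same bound for Random-Edge on nondegenerate linear
programs over combinatorial $n$-cubes (Corollary~\ref{cor:lp}). With no
restriction on encoding length, its worst-case expected number of pivots on
this class is therefore $2^{\Theta(n)}$.

\item As a tool, we prove that the last coordinate of the continuous-time
Klee--Minty process, started from the alternating state, keeps oscillating
for a time linear in the dimension, with exponentially small failure
probability (Proposition~\ref{prop:osc}).
\end{itemize}

From \cite{Fearnley,FHZ} we take the idea of keeping a profitable cycle of
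a decision process open by supplying a stream of better exits. To survive
$2^{\Omega(r)}$ random steps, such a cycle needs on the order of $r$
coordinates. Protecting each of $r$ counter digits separately then costs
order $r^2$ coordinates, which cannot give an exponent beyond $\sqrt n$.
Our main new step is to let all digits share one protection of size
$\mathcal O(r)$, by making the closed cycles correspond to the words of a
sparse code.

Section~\ref{sec:prelim} fixes the conventions and the code.
Section~\ref{sec:networks} relates AVEs, linear programs and switching
networks. Section~\ref{sec:km} studies the Klee--Minty process.
Section~\ref{sec:counter} builds the counter, and Section~\ref{sec:lower}
proves the lower bound. Section~\ref{sec:scope} discusses its scope, and
Section~\ref{sec:conclusion} concludes.

\section{Basic definitions and preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, $\oplus$ for
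addition modulo two, and $\avg$ for the arithmetic mean. Vector
inequalities hold componentwise. Constants in $\mathcal O(\cdot)$ and
$\Omega(\cdot)$ are absolute.

\subsection{Signatures, polarity, and the randomized rule}
For $z\in\{-1,1\}^n$ put $Z=\Diag(z)$. The candidate, mismatch set,
potential and polarity vector of \cite{CX} are
\begin{gather*}
 x(z)=(I-CZ)^{-1}d,\qquad \cV_z=\{i:z_ix_i(z)<0\},\\
 F(z)=z^Tx(z),\qquad p(z)=(I-C^TZ)^{-1}\one .
\end{gather*}
The AVE has \emph{positive polarity} if $I-CZ$ is nonsingular and $p(z)>0$
for every $z$. It is \emph{interval regular} if $A-\Diag(\xi)$ is
nonsingular for every $\xi\in[-1,1]^n$. The \emph{natural initialization}
is $z=\sgn(d)$. Reversing coordinate $i$ of $z$ gives $z^{\{i\}}$.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Randomized single-flip rule:} while $\cV_z\ne\varnothing$, draw
$i$ uniformly from $\cV_z$ and replace $z$ by $z^{\{i\}}$.
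\end{minipage}}
\end{center}

\subsection{Continuous time and probability conventions}
Let the coordinates \emph{ring} at the points of independent Poisson
processes of rate one, and flip a ringing coordinate if it is mismatched.
The successive signatures have the same law as under the rule above. We use
this continuous-time version throughout.

A binomial variable with mean $\mu$ is less than $(1-\epsilon)\mu$ with
probability at most $e^{-\epsilon^2\mu/2}$. If its mean is at most $\mu$,
it exceeds $2\mu$ with probability at most $e^{-\mu/3}$. The first bound
also holds for successive trials whose conditional success probabilities
are bounded below. When that lower bound holds only under a condition known
before the trial, we count the other trials as successes and bound the
failure of the condition separately. A sum of $m$ independent exponential
variables of mean one lies in $[m/2,2m]$ with probability
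$1-e^{-\Omega(m)}$.

\subsection{A sparse code}
The next lemma is a standard property of Gallager's codes \cite{Gallager}.
In the terminology of \cite{Di}, they have no small stopping sets. Put
$\delta=10^{-5}$.

\begin{lemma}[Sparse checks]\label{lem:code}
If $6$ divides $r$, there are $r/2$ six-element subsets of $[r]$, called
checks, such that each index lies in three checks and every nonempty set of
at most $\delta r$ indices meets some check in exactly one element.
\end{lemma}

\begin{proof}
Take three independent uniform partitions of $[r]$ into six-element groups.
A set of size $m\le\delta r$ that meets no group of a partition exactly once
is covered by at most $m/2$ of its groups. For one partition this has
probability at most $(er/(3m))^{m/2}(3m/r)^m=(3em/r)^{m/2}$. The expected
number of offending sets is therefore at most
\[
 \sum_{1\le m\le\delta r}\Big(\frac{er}{m}\Big)^m
 \Big(\frac{3em}{r}\Big)^{3m/2}
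 \le\sum_{m\ge1}(27e^5\delta)^{m/2}<1.\qedhere
\]
\end{proof}

The binary vectors with even sum on every check form a space of dimension
at least $k=r/2$. Fix a subspace of dimension $k$, and renumber so that its
first $k$ coordinates are free. For $0\le s<2^k$, let $w(s)$ be its
\emph{codeword} with $s=\sum_{i\le k}2^{i-1}w_i(s)$. If $s\le2^k-2$ and
$j$ is the least index with $w_j(s)=0$, linearity gives
\begin{equation}\label{eq:succ}
 w(s+1)=w(s)\oplus w(2^j-1).
\end{equation}

\section{Linear programs and switching networks: Formulation and
equivalence}\label{sec:networks}
We first identify the linear program behind positive polarity. We then give
a convenient language for constructing such instances. Both steps use
classical ideas; see \cite{PC} and \cite{Puterman}, respectively.

\subsection{The polytope of an AVE}
\begin{lemma}[Flips are pivots]\label{lem:lp}
Under positive polarity, the feasible region of
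\begin{equation}\label{eq:lp}
 \max\ d^Ty\quad\text{subject to}\quad
 -\one-C^Ty\le y\le\one+C^Ty
\end{equation}
is a combinatorial $n$-cube with nondegenerate vertices $y(z)=Zp(z)$.
Moreover,
\[
 d^Ty(z)=F(z),\qquad
 F(z^{\{i\}})-F(z)=-2z_ix_i(z)\,p_i(z^{\{i\}}).
\]
Thus the randomized single-flip rule is Random-Edge on \eqref{eq:lp}.
\end{lemma}

\begin{proof}
We have $\one+C^Ty(z)=p(z)$. So the $n$ linearly independent constraints
$Zy\le\one+C^Ty$ are tight at $y(z)$, and the others have slack $2p(z)>0$.
The $n$ edges at this vertex end at the vertices $y(z^{\{i\}})$. Since the
graph of a pointed polyhedron is connected, there are no other vertices and
no unbounded edges. The vertex--facet incidences are those of a cube.
Finally, $d=(I-CZ)x(z)$ gives
\[
 d^Ty=F(z)-(Zx(z))^T(\one+C^Ty-Zy)\qquad\text{for all }y.
\]
Evaluate this identity at $y(z)$ and at $y(z^{\{i\}})$.
\end{proof}

\subsection{Switching networks}
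A \emph{network} consists of variables $v_1,\dots,v_m$, called
\emph{switches}, each with two \emph{options}. We write
\[
 v_i=[\,E_i^-\mid E_i^+\,].
\]
Each option is an affine function of $v$ whose linear coefficients are
nonnegative and have sum at most one. A \emph{setting} $z\in\{-1,1\}^m$
selects one option per switch and gives a system $v=f_z+P_zv$. The network
is \emph{transient} if, in every setting, each row of $P_z$ leads through
positive entries to a row with sum less than one. Then $(I-P_z)^{-1}\ge0$,
and the system determines the \emph{values} of the setting. This is a
Markov decision process with two actions per state.

A switch \emph{prefers} an option if that option is strictly larger than
the other at the current values. When a switch rings, it takes its
preferred option. A tie may be resolved by any function of the setting.

\begin{lemma}[Monotonicity]\label{lem:mono}
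In a transient network, no value ever decreases. After a switch rings, its
value is always at least the value that either option had just before the
ring.
\end{lemma}

\begin{proof}
If a ring changes $(z,v)$ to $(z',v')$, then
$v'-v=(I-P_{z'})^{-1}(f_{z'}+P_{z'}v-v)\ge0$. The ringing switch $i$ has
$v'_i=(f_{z'}+P_{z'}v')_i\ge(f_{z'}+P_{z'}v)_i$, which is its larger old
option.
\end{proof}

\begin{lemma}[Realization]\label{lem:realize}
Consider a rational transient network with $m$ switches and a setting
$z^{(0)}$. For every $n>m$ there is a rational, interval regular AVE of
dimension $n$ with positive polarity and the following properties.
\begin{enumerate}
\item[(i)] No candidate has a zero coordinate, and the natural
initialization is $(z^{(0)},\one)$.
\item[(ii)] At every signature $(z,\one)$, the last $n-m$ candidate
coordinates are positive. If switch $i$ prefers $E_i^\pm$ in setting $z$,
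then candidate coordinate $i$ has sign $\pm$.
\end{enumerate}
Hence the randomized rule runs the network from $z^{(0)}$, with some
resolution of ties.
\end{lemma}

\begin{proof}
Write $P_z=P+Z\Delta$ and $f_z=f+Zg$. The average $P$ of the matrices
$P_z$ is also transient, so $N=(I-P)^{-1}\ge I$. The vector $x=g+\Delta v$
has entries $(E_i^+-E_i^-)/2$, and $v=N(f+Zx)$. Therefore $x=d_0+C_0Zx$,
where $C_0=\Delta N$ and $d_0=g+\Delta Nf$.

The identity $I-ZC_0=(I-P_z)N$ shows that $\det(I-C_0Z)>0$. With
$\omega=N^T\one>0$, it also gives
\[
 (I-C_0^TZ)^{-1}\omega=(I-P_z)^{-T}\one>0.
\]
Put $C_1=\Diag(\omega)C_0\Diag(\omega)^{-1}$ and $d_1=\Diag(\omega)d_0$.
These data have positive polarity and the same candidate signs.

For a large rational $t$, append $n-m$ coordinates:
\[
 C=\begin{pmatrix}C_1&t^{-1}(d_1-z^{(0)})e_1^T\\0&0\end{pmatrix},
 \qquad d=\begin{pmatrix}z^{(0)}\\t\one\end{pmatrix}.
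\]
At $(z,\one)$, the old candidate coordinates are unchanged and the new ones
equal $t$. At every signature, the old polarity coordinates are unchanged
and the new ones tend to $1$ as $t\to\infty$.

All the strict inequalities obtained so far survive a small perturbation of
$(C,d)$. Choose a generic rational one, so that $C$ is nonsingular and no
candidate coordinate vanishes, and set $A=C^{-1}$ and $b=Ad$. The function
$\det(I-C\Diag(\xi))$ is affine in each $\xi_i$ and positive at all
signatures. It is thus positive on $[-1,1]^n$, which proves interval
regularity.
\end{proof}

\section{A long-lived oscillation on the Klee--Minty cube}\label{sec:km}
The counter needs a signal that alternates in every unit of time, for a
time linear in the number of coordinates that produce it. Notation other
than $L$, $u$, $\Theta$ and $\gamma$ is local to this section.

Sites $j=1,2,\dots$ carry bits $y_j$, and site $j$ is \emph{marked} if
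$y_j=1$. Put $u_0=1$ and $u_j=u_{j-1}\oplus y_j$. Initially all sites are
marked. The dynamics is:
\begin{equation}\label{eq:km}
 \text{when site $j$ rings, set } y_j\leftarrow u_{j-1}.
\end{equation}
A ring at $j$ does nothing if $u_j=0$, and otherwise complements
$u_j,u_{j+1},\dots$. The first $L$ sites evolve independently of the later
ones and perform Random-Edge on the $L$-dimensional Klee--Minty cube
\cite{GHZ}. Let $\Theta_j^a(t)$ be the amount of time in $[t,t+1]$ during
which $u_j=a$.

\begin{proposition}[Persistent oscillation]\label{prop:osc}
There is an absolute $\gamma\in(0,1)$ such that, for all large $L$, with
probability at least $1-e^{-\gamma L}$,
\[
 \Theta_L^a(t)\ge\gamma\qquad
 \text{for $a\in\{0,1\}$ and all integers $0\le t\le\gamma L$.}
\]
\end{proposition}

Balogh and Pemantle \cite{BP} bounded the speed at which this process
settles. We need an exponential tail and control of every time window, so
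we give a separate proof. It uses the standard method of comparison with
oriented percolation \cite{Durrett}.

\subsection{How marks create marks}
Let $\cF_{t,i}$ be generated by all rings up to time $t$, together with all
rings, past and future, at sites smaller than $i$. It determines the whole
trajectory of $u_{i-1}$. Rings after time $t$ at sites $i,i+1,\dots$ are
independent of it.

\begin{lemma}[Occupation times]\label{lem:occ}
Let $[i,j]$ have at most $N$ sites, and suppose that $(i,j]$ contains at
least $m\ge1$ marks at time $t$. Given $\cF_{t,i}$, for each $a\in\{0,1\}$,
\begin{enumerate}
\item[(i)] $\Theta_j^a(t)\ge1/(4N)$ with probability at least $1/33$;
\item[(ii)] $\Theta_j^a(t)\ge m/(400N)$ with probability at least
$1-2e^{-m/400}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut $[t,t+1]$ into $N$ equal slots. Call a slot successful if $u_j=a$
during at least a quarter of it. Suppose that a slot starts with at least
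$m'$ marks in $(i,j]$. We claim that it is successful with conditional
probability at least $m'/(11N)$.

With probability at least $e^{-1}$, no site of $[i,j]$ rings in the slot.
Then $u_j$ follows a trajectory that is known in advance. A mark at $l$
means $u_{l-1}\ne u_l$. So until the first ring in $[i,j]$, at least $m'/2$
of its sites have $u=1$ at every moment. Hence, with probability at least
$e^{-1}(m'/2)/(2N)\ge m'/(11N)$, there is exactly one ring in $[i,j]$, and
it occurs in the first half of the slot at a site with $u=1$. Then $u_j$
follows the complementary trajectory during the second half. One of these
two events implies success, which proves the claim.

For (i), fix one marked site and let $\pi$ be the probability of at least
one success. Before any given slot, with probability at least $e^{-1}-\pi$,
there has been no success and this site has not rung. Summing over the
position of the first success gives $\pi\ge(e^{-1}-\pi)/11$. Thus
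$\pi\ge1/(12e)>1/33$.

For (ii), at least $m/4$ marked sites do not ring in $[t,t+1]$, except with
probability $e^{-m/400}$. While that many marks remain, each slot succeeds
with probability at least $m/(44N)$. With a further failure probability of
at most $e^{-m/352}$, there are at least $m/88$ successes. These give
$\Theta_j^a(t)\ge m/(352N)$.
\end{proof}

\begin{lemma}[Creation of a mark]\label{lem:create}
Given $\cF_{t,j+1}$, the interval $(j,j+\ell]$ contains a mark at time
$t+1$ with probability at least $e^{-1}\big(1-e^{-\ell\Theta_j^1(t)}\big)$.
\end{lemma}

\begin{proof}
While the interval has no mark, $u$ equals $u_j$ throughout it. A ring in
the interval at a moment when $u_j=1$ then creates a mark. So a mark is
present at some time in $[t,t+1]$ with probability at least
$1-e^{-\ell\Theta_j^1(t)}$. At the first such time, choose a marked site.
It does not ring again before $t+1$ with probability at least $e^{-1}$.
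\end{proof}

\subsection{Block estimate and percolation}
Divide the sites into \emph{segments} of length $\ell=2^{J+1}$, and group
the segments into \emph{blocks} of $h$ consecutive ones. A block is
\emph{live} if at least $h/10$ of its segments contain a mark.

\begin{lemma}[Block estimate]\label{lem:block}
For every $\eta>0$ there are $h$ and $J$ with the following property. Let
$i\ge2$, and let $i_0$ be the first site of block $i-1$. If block $i$ or
$i+1$ is live at time $t$, then, given $\cF_{t,i_0}$, block $i+3$ is live
at time $t+2$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Consider a mark at $j$ at time $t$, and let $1\le l\le J$. Apply
Lemma~\ref{lem:occ}(i) to $[j-1,j+2^l-2]$ with $N=2^l$, and then
Lemma~\ref{lem:create} to $(j+2^l-2,\,j+2^{l+1}-2]$. Given $\cF_{t,j-1}$,
the latter interval contains a mark at time $t+1$ with probability at least
$\pi_0=(1-e^{-1/4})/(33e)$. These $J$ intervals are disjoint subsets of
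$(j,j+\ell)$. The number of them that contain a mark is at most $J$ and has
mean at least $\pi_0J$. It is therefore at least $m=\pi_0J/2$ with
probability at least $\pi_0/2$.

The live block contains at least $h/30$ marks at mutual distances greater
than $2\ell$. Apply the preceding estimate to them from left to right. Each
trial is determined by the conditioning of the next. Except with
probability $(1-\pi_0/2)^{h/30}$, blocks $i,i+1,i+2$ together contain at
least $m$ marks at time $t+1$.

Assume that this happens and that $m\ge2000h$. Let $j$ be the site just
before a segment of block $i+3$. Lemma~\ref{lem:occ}(ii), applied to
$[i_0,j]$ with $N=5h\ell$, gives $\Theta_j^1(t+1)\ge1/\ell$ except with
probability $2e^{-m/400}$. When this inequality holds,
Lemma~\ref{lem:create} shows that the segment contains a mark at time $t+2$
with conditional probability greater than $1/5$. Reveal the segments from
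left to right and use the binomial tail bound. The total failure
probability is at most
\[
 (1-\pi_0/2)^{h/30}+2he^{-m/400}+e^{-h/40}.
\]
Choose first $h$ and then $J$ large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:osc}]
Fix $h$ and $J$ for $\eta=24^{-10}$. For $i\ge2$ and $g\ge0$, let the point
$(i,g)$ stand for block $i+3g$ at time $2g$. All points with $g=0$ are
live. For $g\ge1$, the parents of $(i,g)$ are $(i,g-1)$ and $(i+1,g-1)$.
Call a point \emph{faulty} if it is not live but has a live parent.

Any $m$ given points are all faulty with probability at most $\eta^{m/5}$.
Indeed, keep the points in the most frequent residue class of $i$ modulo
five, and order them by $g$ and then by $i$. In Lemma~\ref{lem:block}, the
conditioning for each of these points determines whether the earlier ones
are faulty.

Let $M=\lfloor L/(5h\ell)\rfloor$ and fix $g_0\le M$. The points $(i,g_0)$
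with $2\le i\le M+1$ represent blocks inside $[1,L]$. Suppose that at most
$M/2$ of them are live, and call the live ones exceptional. Consider walks
with the steps
\[
 \text{down: }(i,g)\to(i,g-1),\qquad
 \text{up: }(i+2,g-1)\to(i+1,g),\qquad
 \text{right: }(i,g)\to(i+1,g).
\]
A right step is allowed only from a faulty or exceptional point.

If $(i,g)$ is not live, some walk leads from it to $(i+1,g)$. If the point
is faulty, step right. Otherwise neither parent is live; step down, apply
induction on $g$ twice, and step up. Consequently there is a walk from
$(2,g_0)$ to $(M+2,g_0)$. Erase its loops. If the resulting path has $l$
down steps, it has $l$ up steps and $M+l$ right steps. At least $M/2+l$ of
the right steps start at distinct faulty points. A union bound over the
path and these points shows that our supposition has probability at most
\[
 \sum_{l\ge0}3^{M+3l}\,2^{M+l}\,\eta^{(M/2+l)/5}\le2\cdot4^{-M}.
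\]

Thus, with probability $1-e^{-\Omega(L)}$, the interval $(1,L]$ has at
least $M/2$ marks at every even time up to $2M$. Each site avoids ringing
for one time unit with probability $e^{-1}$. So, with probability
$1-e^{-\Omega(L)}$, there are at least $M/8$ marks at every integer time up
to $2M$. Now apply Lemma~\ref{lem:occ}(ii) to $[1,L]$ at each of these
times. Since $M=\Omega(L)$, the proposition follows for a small enough
$\gamma$.
\end{proof}

\section{A coded counter with two banks}\label{sec:counter}
The network has two identical banks. In epoch $s$, one bank stores $w(s)$
as a closed class of switches with value $s$, while the other is erased and
then loaded with $w(s+1)$. The counter could skip ahead only by closing a
class for another codeword. The code forces any such class to contain
linearly many additional cells. The oscillation of Section~\ref{sec:km}
keeps reopening exits from those cells.

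\subsection{The construction}\label{sec:construction}
Let $r$ be a large multiple of six, and use the code of
Lemma~\ref{lem:code}. Fix an integer $D$ with
$(1-\gamma e^{-3})^D\le\delta/4$, and put
\[
 t_*=2(4D+53)r,\qquad L=\lceil t_*/\gamma\rceil .
\]
The small positive parameters $\theta_j,\nu,\alpha,\mu,\varepsilon$ are
specified after the construction.

We describe one bank. A prime denotes the corresponding object of the other
bank. Only bracketed expressions are switches; all other symbols abbreviate
affine functions. The bank has a distinguished switch $H$, its \emph{hub},
and we put $R=H'-\tfrac12$.

\paragraph{Oscillator and timer.}
Set $U_0=R$, $W_0=(1-\theta_0)H+\theta_0R$ and $T_0=H$. Define
\begin{align*}
 U_j&=[\,U_{j-1}\mid W_{j-1}+2^j\alpha\,],\qquad
 W_j=(1-\theta_j)H+\theta_j\avg(U_{j-1},W_{j-1}) &&(j\in[L]),\\
 T_j&=[\,T_{j-1}\mid R+j\alpha\,] &&(j\in[r]).
\end{align*}
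The oscillator outputs are $X_0=U_L$ and $X_1=W_L$. The bank is
\emph{reset} if all $U_j$ and $T_j$ take their second options. Its timer is
\emph{unfinished} if $T_r$ takes its second option.

\paragraph{Offers.}
The bank has two \emph{own offers} and two \emph{foreign offers}:
\[
 O_a=X_a-\nu,\qquad \tO_a=(1-\mu)H'+\mu X'_a-\tfrac12
 \qquad(a=0,1).
\]

\paragraph{Memory.}
For $i\in[r]$ and $a\in\{0,1\}$ there is a \emph{cell} $M_{ia}$. For each
check $c\ni i$, a \emph{check choice} $\Gamma_{iac}$ selects one of the
sixteen expressions
\[
 \avg_{j\in c}M_{j,y_j},\qquad
 y\in\{0,1\}^c\text{ of even sum},\quad y_i=a.
\]
It is a nested chain $[\cdots[[E_1\mid E_2]\mid E_3]\cdots\mid E_{16}]$ of
fifteen switches. Let $S_{ia}$ be the average of $H$ and the three check
choices $\Gamma_{iac}$. For each of the four offers $O$, the cell has $D$
separate \emph{valves} $[\,S_{ia}\mid O\,]$. A valve is \emph{open} if it
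takes the offer, and \emph{shut} otherwise. Finally,
\[
 M_{ia}=[\,\avg(S_{ia}\text{ and the $4D$ valves})\mid\Lambda_{ia}\,],
 \qquad
 \Lambda_{ia}=\avg(T'_r,Y'_{ia})-\tfrac12 .
\]
We call $\Lambda_{ia}$ the \emph{load} of the cell.

\paragraph{Successor circuit.}
Put $B_1=M_{10}$ and $N_1=M_{11}$. For $2\le j\le k$, $i\in[r]$ and
$a\in\{0,1\}$, define
\begin{gather*}
 B_j=[\,M_{j0}\mid B_{j-1}\,],\qquad N_j=[\,M_{j1}\mid B_{j-1}\,],\\
 G_{ia}=\avg\big(H\text{ and all }N_j,\ j\in[k],
       \text{ with }w_i(2^j-1)\ne a\big),\\
 Y_{ia}=[\,\avg(M_{ia},G_{i0})\mid\avg(M_{i,1-a},G_{i1})\,].
\end{gather*}

\paragraph{Selectors and hub.}
Let $\omega_i=2^{i-1}$ for $i\le k$, and $\omega_i=0$ otherwise. Define
\[
 Q_i=[\,M_{i0}\mid M_{i1}+r\varepsilon\omega_i\,],\qquad
 Q=\avg_{i\in[r]}Q_i,\qquad
 H=\Big[\,\frac{Q}{1+\varepsilon}\ \Big|\ \frac{R-\mu}{1+\varepsilon}\,\Big].
\]
The switches $Q_i$ are the \emph{selectors}.

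\medskip
The two banks have $\mathcal O(r)$ switches in total. In every setting,
every switch leads to a hub, and both options of a hub have coefficient sum
$1/(1+\varepsilon)$. Hence the network is transient.

\paragraph{Parameters.}
Put
\[
 q=\frac1{24(4D+1)},\qquad \lambda=\frac{q^{r+2}}r,\qquad
 \theta_j=\Big(\frac\lambda{32}\Big)^{3^{L-j}}.
\]
Substituting the selected options writes each of $U_j$ and $W_j$ as
\begin{equation}\label{eq:leak}
 H-\ell\,(H-R)+e,\qquad 0<\ell\le1,\quad 0\le e\le(2^{j+1}-2)\alpha .
\end{equation}
We call $\ell$ its \emph{leak}. Leaks depend only on the numbers $\theta_j$
and on the oscillator setting. Let $\ell_*$ be the smallest leak over all
levels and settings, and put
\begin{equation}\label{eq:parameters}
 \nu=\frac{\lambda\ell_*}{32r},\qquad
 \alpha=2^{-L-2}\nu,\qquad \mu=\frac\alpha4,\qquad
 \zeta=\frac{\lambda\mu\ell_*}{100},\qquad
 \varepsilon=2^{-k}\lambda\zeta .
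\end{equation}
All parameters are rational. The rewards $e$ in \eqref{eq:leak} and
$j\alpha$ in the timer are at most $\nu/2$. The selector rewards
$r\varepsilon\omega_i$ are at most $\zeta$.

\subsection{Basic properties}
Let $y_j=1$ if $U_j$ takes its second option, and $y_j=0$ otherwise. Define
$u_j$ from these bits as in Section~\ref{sec:km}.

\begin{lemma}[Running and resetting]\label{lem:run}
The following statements hold in each bank.
\begin{enumerate}
\item[(i)] If $a=u_L$, the leak of $X_a$ is at most $\lambda/32$ times the
leak of $X_{1-a}$.
\item[(ii)] If $H-R\ge1/2$, the oscillator obeys \eqref{eq:km}. Also, $T_j$
prefers its first option if $T_1,\dots,T_{j-1}$ all take their first
options, and it prefers its second option otherwise.
\item[(iii)] If $|H-R|\le2\mu$, all $U_j$ and $T_j$ prefer their second
options.
\end{enumerate}
\end{lemma}

\begin{proof}
We show by induction that the smaller leak at level $j$ is at most
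$\theta_j$ times the larger, and that $U_j$ has the larger leak exactly
when $u_j=1$. This is clear for $j=0$. Let $\ell$ be the larger leak at
level $j-1$. The leak of $W_j$ lies in $[\theta_j\ell/2,\theta_j\ell]$. If
$u_j=1$, then $U_j$ has leak $\ell$. If $u_j=0$, its leak is at most
$\theta_{j-1}\ell=\theta_j^3\ell\le\theta_j^2\ell/2$. This completes the
induction and proves (i).

The two leaks at any level differ by at least $\ell_*>\nu$. By
\eqref{eq:leak}, if $H-R\ge1/2$ then $U_j$ prefers the option with the
smaller leak. This is rule \eqref{eq:km}. Moreover, $T_{j-1}$ equals $H$ if
all earlier timer switches take their first options, and otherwise equals
$R+j'\alpha$ for some $j'<j$. This proves (ii).

If $|H-R|\le2\mu=\alpha/2$, the second option of $U_j$ exceeds the first by
at least $2^j\alpha-(2^j-2)\alpha-\alpha/2>0$. Also $T_{j-1}<R+j\alpha$.
\end{proof}

\begin{lemma}[Maximum principle]\label{lem:max}
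Let $h=\max\{H,H'\}$. All cells are at most $h$, and all loads and foreign
offers are at most $h-1/4$. The own offers of a bank are at most
$\max\{H,R\}-\nu/2\le h-\nu/2$.
\end{lemma}

\begin{proof}
Oscillator and timer values are at most $\max\{H,R\}+\nu/2$. This gives the
bounds on the offers. Let $h^*$ be the maximum of $h$ and all cells of both
banks. Circuit values are at most $h^*$, so loads are at most $h^*-1/4$.
Each cell is a convex combination of its hub, offers and loads. Hence
$h^*>h$ is impossible.
\end{proof}

The hub, offers and loads of a bank are its \emph{exits}. In a fixed
setting, repeated substitution expresses every $M_{ia}$ and $S_{ia}$ as a
convex combination of exits. Its \emph{weights} are the absorption
probabilities of a finite Markov chain. Similarly,
\begin{equation}\label{eq:read}
 Q=\varepsilon\sigma+\text{a convex combination of exits},
 \qquad 0\le\sigma<2^k,
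\end{equation}
where $\sigma$ is the sum of $\omega_i$ over the selectors that take their
second options.

For a codeword $w$, the cell $M_{ia}$ is \emph{true} if $a=w_i$, and
\emph{false} otherwise. An offer \emph{covers} $w$ if all but at most
$\delta r$ false cells have an open valve for that offer. A bank is
\emph{closed on $s$} if, with truth referring to $w(s)$,
\begin{itemize}
\item its hub takes the first option and every selector takes a true cell;
\item every true cell takes its first option, has all its valves shut, and
has check choices that select restrictions of $w(s)$.
\end{itemize}
In that case all true cells equal $H$, and $Q=H+\varepsilon s$. Therefore
$H=s$.

\begin{lemma}[False cells cannot avoid a covering offer]\label{lem:reach}
Suppose that an offer $O$ covers $w=w(s)$.
\begin{enumerate}
\item[(i)] If $M_{ia}$ is false, each of $M_{ia}$ and $S_{ia}$ puts total
weight at least $q^{r+1}\ge\lambda$ on $O$ and the loads of false cells.
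\item[(ii)] If some selector takes a false cell, $Q$ puts total weight at
least $\lambda$ on $O$ and the loads.
\item[(iii)] If the hub takes its first option but the bank is not closed
on $s$, then $Q$ puts total weight at least $\lambda$ on offers and loads.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw an arrow from each false cell that takes its first option to every
false cell in its three selected check expressions. Each arrow carries
weight at least $q$. Let $\Sigma\subseteq[r]$ index the false cells
reachable from $M_{ia}$, including $M_{ia}$ itself.

Suppose that none of them takes its load. If $j\in\Sigma$ and $c\ni j$, the
assignment selected at that cell differs from $w|_c$ at $j$. Both have even
sum, so they differ at another index, which also belongs to $\Sigma$. Thus
no check meets $\Sigma$ exactly once, and $|\Sigma|>\delta r$ by
Lemma~\ref{lem:code}. Some reachable cell then has an open valve for $O$.

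In either case, at most $r-1$ arrows lead to a false cell that puts weight
at least $q$ on its load or on $O$. So $M_{ia}$ puts weight at least $q^r$
on these exits. Since $S_{ia}$ contains $M_{ia}$ with coefficient at least
$q$, (i) follows. Statement (ii) is immediate from (i).

For (iii), we may assume that all selectors take true cells. Some true cell
then takes its load, has an open valve, or selects a check expression
containing a false cell. The resulting weight is at least
$q\cdot q^{r+1}/r=\lambda$.
\end{proof}

\subsection{Preferences in a regular setting}
Fix $1\le s\le2^k-2$. Call bank $s\bmod2$ the \emph{active} bank $\bA$, and
the other the \emph{passive} bank $\bP$.

\begin{definition}\label{def:regular}
A setting is \emph{$s$-regular} if $\bA$ is closed on $s$, $H_\bP\ge s-1$,
condition (A) holds, and at least one of (P1) and (P2) holds.
\begin{enumerate}
\item[(A)] In $\bA$, the word $w(s)$ is covered by a foreign offer or by
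both own offers.
\item[(P1)] The timer of $\bA$ is unfinished. In $\bP$, either an own offer
covers $w(s-1)$, or each foreign offer has an open valve at all but at most
$\delta r$ of the $2r$ cells.
\item[(P2)] In $\bP$, both foreign offers cover $w(s+1)$, and $\bP$ is not
closed on $s+1$.
\end{enumerate}
\end{definition}

From now on, $R$ means $R_\bP=s-1/2$. Truth refers to $w(s)$ in $\bA$ and
to $w(s+1)$ in $\bP$, unless stated otherwise.

\begin{lemma}[Regular settings]\label{lem:regular}
In an $s$-regular setting, let $a$ be the bit $u_L$ of the active
oscillator.
\begin{enumerate}
\item[(i)] $H_\bP\le R+\zeta<s$, so Lemma~\ref{lem:run}(ii) applies to
$\bA$.
\item[(ii)] Bank $\bA$ is still closed on $s$ after the next ring.
\item[(iii)] In $\bA$, all valves for $O_a$ at false cells prefer to be
open. In $\bP$, all valves for $\tO_a$ at false cells prefer to be open.
Under \emph{(P1)}, the latter holds at all cells of $\bP$.
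\item[(iv)] Under \emph{(P2)}, the offers and loads of $\bP$ are at most
$R$, its cells are at most $R+\zeta$, and its false cells are at most
$R-24\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the passive hub takes its second option, then $H_\bP<R-\mu$. If it takes
the first, \eqref{eq:read} gives
\[
 \varepsilon H_\bP=\varepsilon\sigma-\sum_E\pi_E(H_\bP-E).
\]
Here $E$ runs over the passive offers and loads, and $\pi_E$ is the weight
of $E$ in $Q$. Since $\varepsilon\sigma<\lambda\zeta$, we obtain the
following fact.
\begin{quote}
$(\dagger)$ Suppose that $H_\bP\ge R-\mu$ and that no passive exit exceeds
$H_\bP$. Then the hub takes its first option, $\sigma>s-1$, and the exits
that are at most $H_\bP-\zeta$ have total weight less than $\lambda$ in
$Q$.
\end{quote}
We also record a consequence of (P1).
\begin{quote}
$(\ddagger)$ Under (P1), if $\sigma\ne s-1$, then the passive $Q$ puts
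total weight at least $\lambda$ on the own offers, the loads and
$\tO_{1-a}$.
\end{quote}
In the first alternative of (P1), this is Lemma~\ref{lem:reach}(ii) for
$w(s-1)$. In the second, one of the $r$ selected cells has an open valve
for $\tO_{1-a}$. That cell puts weight at least $q$ on this offer or on its
load.

\smallskip\noindent\emph{Step 1: the active hub is the larger one.}
Suppose that $H_\bP\ge s$. By Lemma~\ref{lem:max}, all passive offers and
loads are at most $H_\bP-\nu/2$. Then $(\dagger)$ contradicts $(\ddagger)$
under (P1), and it contradicts Lemma~\ref{lem:reach}(iii) under (P2). Hence
$s-1\le H_\bP<s$, and so $1/2<H_\bA-R_\bA\le3/2$.

Let $\ell$ be the leak of the active output $X_{1-a}$. By \eqref{eq:leak}
and Lemma~\ref{lem:run}(i), the active outputs satisfy
\begin{equation}\label{eq:outputs}
 s-\frac{\lambda\ell}{16}\le X_a<s,\qquad X_{1-a}\le s-\frac\ell4 .
\end{equation}

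\smallskip\noindent\emph{Step 2: the active bank.}
All its exits are at most $s$. Its loads, its foreign offers and $O_{1-a}$
are at most $s-\ell/4$. Condition (A) and Lemma~\ref{lem:reach}(i) show
that, at every false cell,
\begin{equation}\label{eq:false}
 M,\ S\le s-\frac{\lambda\ell}4
 <s-\frac{\lambda\ell}{16}-\nu\le O_a .
\end{equation}
This is the active part of (iii).

Every switch constrained by the definition of closure prefers its current
option. Indeed, all offers, all loads and all check expressions containing
a false cell are below $s$. The same holds for a false selector option,
because its reward is at most $\zeta<\lambda\ell/4$. The second hub option
is also below $s$. This proves (ii).

\smallskip\noindent\emph{Step 3: the passive offers and loads.}
Extend truth to the active circuit. The hub is true, an average is true if
all its terms are true, and a switch is true if one of its options is true.
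Then $B_j$ is true exactly when one of the first $j$ digits of $s$ is zero.
Also, $N_j$ is false exactly when $j$ is the position of the first zero.
For that $j$, the expression $G_{ia'}$ is true exactly when
$a'=w_i(2^j-1)$. By \eqref{eq:succ}, $Y_{ia'}$ is true exactly when
$a'=w_i(s+1)$.

All circuit values are at most $s$. In every setting of the circuit, a
false output puts weight at least $1/(2(k+1))$ on false cells. By
\eqref{eq:false}, it is at most $s-\lambda\ell/(8(k+1))\le s-2\nu$. The
active timer has $T_r\le s$, and $T_r\le s-1/4$ if it is unfinished.

Hence all passive loads are at most $R$. The loads of false cells are at
most $R-\nu$, and under (P1) all loads are at most $R-\nu$. By
\eqref{eq:outputs}, the passive foreign offers satisfy
\begin{equation}\label{eq:foreign}
 R-\frac{\lambda\mu\ell}{16}\le\tO_a<R,\qquad
 \tO_{1-a}\le R-\frac{\mu\ell}4 .
\end{equation}

\smallskip\noindent\emph{Step 4: case \emph{(P1)}.}
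Suppose that $H_\bP\ge\tO_a$, so that $H_\bP>R-\mu$. By
Lemma~\ref{lem:max}, the own offers are at most $H_\bP+\mu-\nu/2$. The
loads are at most $R-\nu$. Together with \eqref{eq:foreign}, this shows
that the own offers, the loads and $\tO_{1-a}$ are all at most
$H_\bP-\zeta$. Now $(\dagger)$ contradicts $(\ddagger)$.

Thus $H_\bP<\tO_a$. The own offers are then at most $R-\nu/2$, so every
exit is at most $\tO_a$. Each $S$ puts positive weight on the hub, so
$S<\tO_a$ at every cell. This proves (i) and (iii) in this case.

\smallskip\noindent\emph{Step 5: case \emph{(P2)}.}
If $H_\bP>R+\zeta$, all offers and loads are at most $H_\bP-\zeta$, and
$(\dagger)$ contradicts Lemma~\ref{lem:reach}(iii). So $H_\bP\le R+\zeta$.
It follows that the own offers are below $R$ and that all cells are at most
$R+\zeta$. Apply Lemma~\ref{lem:reach}(i) to $\tO_{1-a}$. At every false
cell,
\[
 M,\ S\le R+\zeta-\frac{\lambda\mu\ell}4
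 \le R-\frac{24}{100}\lambda\mu\ell .
\]
The right-hand side is less than $\tO_a$ and at most $R-24\zeta$. This
proves the remaining assertions.
\end{proof}

\section{The exponential lower bound}\label{sec:lower}
Epoch $s$ ends, and epoch $s+1$ begins, at the first moment in epoch $s$ at
which the passive bank is closed on $s+1$. We say that epoch $s$
\emph{starts properly} if the following two conditions hold.
\begin{enumerate}
\item[(S1)] At its start, $\bA$ is reset and closed on $s$, and
$H_\bP\ge s-1$.
\item[(S2)] During the first time unit after its start, a foreign offer
covers $w(s)$ in $\bA$, and an own offer covers $w(s-1)$ in $\bP$.
\end{enumerate}
We define an event on the rings that carries a proper start from one epoch
to the next.

\subsection{The good event of an epoch}
Measure time from the start of epoch $s$. The \emph{ideal signal} is the
bit $u_L$ of process \eqref{eq:km}, started with all sites marked and
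driven by the rings of the active oscillator. It is defined at all positive
times, whatever the network does.

A valve for $O_a$ or $\tO_a$ is \emph{secured at} an integer $t\ge1$ if it
rings exactly once in $(t-1,t+2]$, and this ring occurs before time $t$ at
a moment when the ideal signal equals $a$. Let $\tau'$ be the first time by
which the active switches $T_1,\dots,T_r$ have rung in this order, with
other rings allowed in between.

The \emph{schedule} is the following list of switches. It begins with the
active timer, in order, and the active circuit, in topological order. It
continues in $\bP$ with the true cells, their check chains from the inside
out, the selectors, the hub, the valves of the true cells, and the true
cells again. Its length is at most $(4D+53)r=t_*/2$.

Let $\cG_s$ be the event that all of the following hold.
\begin{enumerate}
\item[(G1)] For each integer $1\le t\le t_*$, each bank and each offer, all
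but at most $\delta r$ cells have a valve for that offer that is secured at
$t$.
\item[(G2)] We have $\tau'\ge r/2$. The passive hub rings in $(0,r/4]$, and
every passive $U_j$ and $T_j$ rings in $(r/4,r/2)$.
\item[(G3)] The switches of the schedule have rung in the listed order by
time $t_*$.
\end{enumerate}

\begin{lemma}\label{lem:good}
Given the history up to the start of epoch $s$, the event $\cG_s$ fails
with probability $e^{-\Omega(r)}$.
\end{lemma}

\begin{proof}
The start is a stopping time, so the later rings form fresh Poisson
processes. The standard tail bounds handle (G2) and (G3). Since
$t_*\le\gamma L$, Proposition~\ref{prop:osc} applies to the ideal signal up
to time $t_*$. Condition on a signal that satisfies its conclusion.

For fixed $t$, the valves are then secured independently, each with
probability at least $\gamma e^{-3}$. By the choice of $D$, the expected
number of cells with no secured valve for a given offer is at most
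$\delta r/2$. This number exceeds $\delta r$ with probability at most
$e^{-\delta r/6}$. A union bound proves the estimate for (G1).
\end{proof}

\subsection{One increment}
\begin{lemma}\label{lem:epoch}
Let $1\le s\le2^k-2$. If epoch $s$ starts properly and $\cG_s$ holds, then
the epoch ends after a positive finite time, and epoch $s+1$ starts
properly.
\end{lemma}

\begin{proof}
Let $\tau\le\infty$ be the length of the epoch.

\smallskip\noindent\emph{The setting stays regular.}
We claim that the following hold at every time $t\le\min\{\tau,t_*\}$.
\begin{enumerate}
\item[(a)] Bank $\bA$ is closed on $s$, and its oscillator agrees with the
ideal process. Its timer has so far obeyed Lemma~\ref{lem:run}(ii), and in
particular is unfinished if $t<\tau'$.
\item[(b)] Condition (A) holds. If $t<\tau'$, then (P1) holds. If $t\ge1$,
both passive foreign offers cover $w(s+1)$.
\end{enumerate}
Lemma~\ref{lem:mono} preserves $H_\bP\ge s-1$, and $\tau'>1$. So (a) and
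(b) imply $s$-regularity at times before $\tau$.

We argue by induction in time; there are only finitely many rings to
consider. If the claim holds before $t$, then all rings in $(0,t]$ occur in
regular settings. Lemma~\ref{lem:regular}(i)--(ii) and (S1) give (a). For
$t<1$, statement (b) follows from (S2).

For $t\ge1$, consider a valve secured at $\lfloor t\rfloor$. By
Lemma~\ref{lem:regular}(iii), it opened at its ring in each of these cases:
\begin{itemize}
\item it serves an own offer at a false cell of $\bA$;
\item it serves a foreign offer at a false cell of $\bP$;
\item it serves a foreign offer at any cell of $\bP$, and $t<\tau'$.
\end{itemize}
It then stays open throughout $[\lfloor t\rfloor,\lfloor t\rfloor+2]$.
Together with (G1), this gives (b).

If $\tau<\tau'$, the setting at time $\tau$ is regular by (P1).
Lemma~\ref{lem:regular}(i) then contradicts $H_\bP=s+1$. Hence
$\tau\ge\tau'\ge r/2$.

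\smallskip\noindent\emph{The passive bank is reset.}
After its hub rings, Lemmas~\ref{lem:mono} and~\ref{lem:regular}(i) give
\[
 R-2\mu\le\frac{R-\mu}{1+\varepsilon}\le H_\bP\le R+\zeta
\]
for as long as the setting is regular. By (G2) and
Lemma~\ref{lem:run}(iii), bank $\bP$ is reset by time $r/2$, and it remains
reset up to and including time $\min\{\tau,t_*\}$.

\smallskip\noindent\emph{The passive bank closes.}
Suppose that $\tau>t_*$. Then (P2) holds on $[1,t_*]$, and we follow the
schedule. By Lemma~\ref{lem:mono}, once the active timer and circuit have
rung in order, $T_r$ and all true circuit outputs are at least $s$. The
true passive loads then equal $R$. After the true passive cells ring, they
are at least $R$ from then on.

Now use Lemma~\ref{lem:regular}(iv). A check expression containing a false
cell is at most $R+(5\zeta-24\zeta)/6<R$, while the expression for
$w(s+1)$ is at least $R$. A false selector option is at most $R-23\zeta$.
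So the check chains of the true cells and the selectors adopt $w(s+1)$ at
their scheduled rings, and they keep it.

Then $Q\ge R+\varepsilon(s+1)$. The hub adopts and keeps its first option,
and $H_\bP>R$ because $s+1>R$. Hence $S>R$ at every true cell, whereas all
offers and loads are at most $R$. The valves of the true cells shut and
stay shut. Finally the true cells take their first options. The bank is now
closed on $s+1$, by time $t_*$. This contradiction shows that
$\tau\le t_*$.

\smallskip\noindent\emph{The next epoch starts properly.}
At time $\tau$, bank $\bP$ is reset and closed on $s+1$, and $H_\bA=s$.
This is (S1) with the roles exchanged. At false cells, the own valves of
$\bA$ and the foreign valves of $\bP$ that are secured at
$\lfloor\tau\rfloor$ stay open throughout $[\tau,\tau+1]$. By (G1), this
gives (S2).
\end{proof}

\subsection{The main result}
\begin{theorem}[Exponential randomized flipping]\label{thm:main}
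There is an absolute $c>0$ such that, for every sufficiently large $n$,
there are $A\in\Q^{n\times n}$ and $b\in\Q^n$ with the following
properties. AVE~\eqref{eq:ave} is interval regular and has positive
polarity, and no candidate has a zero coordinate. From natural
initialization, the randomized single-flip rule makes at least $2^{cn}$
flips with probability at least $1-2^{-cn}$.
\end{theorem}

\begin{proof}
Choose a multiple $r=\Omega(n)$ of six for which the network has fewer than
$n$ switches. In the initial setting, let bank $1$ be closed on $1$ and
bank $0$ be closed on $0$. Let both banks be reset, and open all valves at
the cells that are false for the respective stored words. Set the remaining
switches arbitrarily.

Epoch $1$ starts at time zero, and (S1) holds. Condition (S2) holds if, for
each bank and offer, all but at most $\delta r$ cells have a valve for that
offer that does not ring in $[0,1]$. As in Lemma~\ref{lem:good}, this fails
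with probability $e^{-\Omega(r)}$.

Choose $c_0\in(0,1/2)$ so that, for large $r$, this probability and the one
in Lemma~\ref{lem:good} are at most $2^{-c_0r}$. Put
$N=\lfloor2^{c_0r/2}\rfloor\le2^k-2$. By Lemma~\ref{lem:epoch} and a union
bound, epochs $1,\dots,N$ are all completed, except with probability at
most $(N+1)2^{-c_0r}$. No independence between the events $\cG_s$ is
needed. Each of these epochs ends with a different flip.

Lemma~\ref{lem:realize} turns the network into an AVE of dimension $n$.
Our analysis used only strict preferences, so it holds for the resolution
of ties that this AVE induces. Since $r=\Omega(n)$, the theorem follows.
\end{proof}

\begin{corollary}[Random-Edge on linear programs]\label{cor:lp}
For every sufficiently large $n$, there is a rational linear program with
$n$ variables and $2n$ inequalities whose feasible region is a
combinatorial $n$-cube, with no degenerate vertex and no edge of constant
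objective value, such that Random-Edge, from a specified vertex, makes at
least $2^{cn}$ pivots with probability at least $1-2^{-cn}$. The worst-case
expected number of pivots over all such programs is $2^{\Theta(n)}$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:lp} to Theorem~\ref{thm:main}. For the upper bound,
an improving path visits each of the $2^n$ vertices at most once.
\end{proof}

\section{Comparison and scope}\label{sec:scope}
Table~\ref{tab:bounds} places the result among the known bounds. On
programs as in Corollary~\ref{cor:lp}, the Random-Facet rule needs only
$2^{\mathcal O(\sqrt n)}$ expected pivots \cite{Gartner}. The separation
between the two rules that \cite{HZ} proved for abstract cubes therefore
holds for linear programs, and the gap is exponential.

\begin{table}[ht]
\centering\small
\caption{Worst-case expected number of steps of uniform random selection.}
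\label{tab:bounds}
\begin{tabularx}{\textwidth}{@{}Xll@{}}
\toprule
Class & Bound & Source\\
\midrule
AVEs with $\rho(|A^{-1}|)<1/2$ & at most $n(n+1)/2$ & \cite{CX}\\
Klee--Minty cubes & $\Theta(n^2)$ & \cite{GHZ,BP}\\
P-matrix problems, cycles allowed, $n$ odd & at least $((n-1)/2)!$
 & \cite{Morris}\\
Abstract acyclic cubes & $2^{\Omega(\sqrt{n\log n})}$ & \cite{HZ}\\
Linear programs & $2^{\Omega(n^{1/4})}$ & \cite{FHZ}\\
AVEs with positive polarity & $2^{\Theta(n)}$ & Theorem~\ref{thm:main}\\
Linear programs over combinatorial cubes & $2^{\Theta(n)}$
 & Corollary~\ref{cor:lp}\\
\bottomrule
\end{tabularx}
\end{table}

The theorem counts steps in exact arithmetic as a function of the
dimension. The numbers $\theta_j$ are doubly exponentially small, so the
encoding length is exponential in $n$. We claim no superpolynomial bound in
terms of the encoding length. The constant $c$ is very small and has not
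been optimized.

The result does not conflict with the polynomial bounds of \cite{CX}. Those
require a small inverse, or a bound on the ratio between the largest and
smallest polarity coordinates. Our construction controls neither quantity.
It also concerns single flips only, and we make no claim about batch
updates.

\section{Conclusion}\label{sec:conclusion}
Positive polarity makes every flip an improvement, but it does not make a
random choice efficient. The randomized single-flip rule can need
$2^{\Omega(n)}$ flips from natural initialization, and Random-Edge can need
as many pivots on a linear program over a combinatorial $n$-cube. The long
coefficients originate in the oscillator. It remains open whether the same
exponential bound can be attained with data of polynomial encoding length.

\end{document}
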